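# On Limits of Convex Variational Problems. The Number of State Variables Does Not Increase

Claude

*Autonomous unpublished manuscript*

We consider Lagrange problems on an interval with $N$ state variables and a functional parameter $u\in L^q$, $1\le q<\infty$. The Lagrangian is jointly convex in the state, the velocity and the parameter, and no growth, coercivity or continuity condition is imposed. We determine all proper Γ-limits of the value functions in the norm topology: they are exactly the proper lower closures of value functions of convex problems with the same number of state variables, posed in a changed time. Under two bounds which are necessary for a proper limit to exist, we also construct, for a subsequence, a limit problem over arcs of bounded variation. Its solutions are the limits of asymptotically optimal arcs written in suitable moving frames. It follows that a proper $L^q$ Γ-limit of convex integral functionals of $\mathbb R^N$-valued arcs has at most $N-k$ hidden variables wherever its domain spans $k$ dimensions. If $k=N$ almost everywhere, the limit is a local integral functional in a moving frame.

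## 1 Introduction.

This paper deals with functionals

$$I(x,u)=\int_0^1L(t,x(t),\dot x(t),u(t))\,dt, \tag{1}$$

where $L(t,\cdot)$ is an extended-real-valued convex function, and with the problems

$$\text{minimize}\quad I(\cdot,u)\quad\text{s.t.}\quad x(0)=a,\ \ x(1)=b, \tag{2}$$

or the same problems with free ends. The state $x$ takes values in $\mathbb R^N$. Since $L$ may be infinite, linear dynamics with arbitrary coefficients and convex constraints on states and controls are included. The parameter $u$ is the quantity we wish to follow in the limit. It may be a control, an output or the state itself, or it may be absent.

Freddi and Ioffe [13] asked whether a sequence of problems without equi-coercivity still has a limit problem of a similar kind, which describes the behavior of both values and solutions. They treated integrands $f_n(t,\dot x)$, for which convexity need not be assumed, and proposed an integral functional on measures as the limit; see also [15]. Their method uses the fact that the multiplier in such a problem is a constant vector, so that the conjugate of the value function is an integral. This is lost when the state enters the Lagrangian.

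The other compactness results known to us require uniform bounds or a special structure. Equi-coercive functionals on measures are studied in [3], non-coercive functionals with a uniform upper bound in [6], and weakly coercive scalar convex functionals without an upper bound in [5]. Sequences of control problems are considered in [7, 12] under hypotheses on the costs and the state equations. Alibert and Seppecher [1] determined the closure of the scalar quadratic diffusion functionals on an interval, and found it to be local in a suitable sense. In three dimensions, by contrast, limits of elastic energies can be arbitrarily non-local [8].

Two examples show what has to be expected for (1).

**Example 1** Let $N=2$ and $F_n(x)=\int_0^1\big(\dot x_1^2+n^2\dot x_2^2+(x_1-nx_2)^2\big)dt$. The substitution $y=nx_2$ shows that the Γ-limit in $L^2$ is infinite unless $x_2=0$, and then equals

$$\int_0^1\dot x_1^2\,dt+\min_y\int_0^1\big(\dot y^2+(x_1-y)^2\big)dt=\int_0^1\dot x_1^2\,dt+\frac12\iint\mathcal K(s,t)\big(x_1(s)-x_1(t)\big)^2ds\,dt .$$

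Here $\mathcal K$ is the Neumann Green function of $-y''+y$. The limit is non-local, and its memory is carried by a hidden variable.

**Example 2** Let $N=1$ and $F_n(x)=\int_0^1|(c_nx)^{\cdot}|^2dt$, where smooth $c_n$ converge uniformly to a nowhere differentiable $c\ge1$. The Γ-limit in $L^2$ is $\int_0^1|(cx)^{\cdot}|^2dt$. It is infinite on every non-zero function of bounded variation, and it becomes an ordinary integral functional in the variable $y=cx$.

We show that, apart from transition layers, these are the only phenomena that occur. More precisely:

(a) every proper Γ-limit, in the norm topology, of value functions of convex problems with $N$ states is the lower closure of the value function of a convex problem with $N$ states in a changed time, and every such closure is a limit;

(b) under two necessary bounds, a subsequence becomes equi-coercive in $BV$ for bounded data when written in suitable moving frames, and Γ-converges there to an integral functional which governs values and solutions;

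(c) for functionals of $x$ alone, each hidden variable of a proper Γ-limit costs one dimension of its domain, as in Example 1.

The first half of (a), and (b), also hold for weak convergence of $u$ in $L^q$, $q>1$, if the costs are equi-coercive in $u$ alone. Statement (a) has an algebraic precursor in Hazewinkel's description [14] of the limits of time-invariant linear systems of a given dimension.

The proof does not use the fundamental estimate of Γ-convergence theory, which fails in Example 1. Instead, we use solutions of dual problems as coordinates on the state space. They have bounded variation along every arc of bounded cost. Countably many of them determine the limit, and at each time at most $N$ of them are independent.

## 2 Statements of the main results.

Fix $N\ge1$, $m\ge0$ and $1\le q<\infty$. A *convex Lagrangian with $N$ states* is a function
$$L:[0,1]\times\mathbb R^N\times\mathbb R^N\times\mathbb R^m\to(-\infty,\infty]$$
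which is convex for each fixed $t$ and gives a measurable function of $t$ when measurable arguments are substituted. An integral is taken to be $+\infty$ if the positive part of its integrand is not summable.

We use the following notation:

$\omega=(x,u)$ – a *process*, with $x\in W^{1,1}([0,1];\mathbb R^N)$ and $u\in L^q=L^q([0,1];\mathbb R^m)$;

$\beta$ – a constant, equal to $1$ for problems with fixed ends and to $0$ for problems with free ends;

$\mathcal X=\beta\mathbb R^N\times\beta\mathbb R^N\times L^q$ – the space of *data* $d=(a,b,u)$, with $\|d\|=|a|+|b|+\|u\|_q$;

$d(\omega)=(\beta x(0),\beta x(1),u)$ – the data of a process;

$\operatorname{cl}$ – the lower semi-continuous envelope in the norm topology;

$\|y\|_{BV}=\sup|y|+\operatorname{Var}y$, where $\operatorname{Var}$ is the pointwise variation.

A function is *proper* if it is somewhere finite and nowhere $-\infty$.

Let $L_n$ be convex Lagrangians with $N$ states, let $I_n$ be the corresponding functionals, and set
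$$V_n(d)=\inf\{I_n(\omega):\ d(\omega)=d\}.$$
In the *strong case*, convergence of $u_n$ and $d_n$ means convergence in norm. In the *weak case* we assume $q>1$, and it means weak convergence. Γ-convergence is understood sequentially [9]. We consider two conditions:

($\mathbf A_1$) *there are processes $\bar\omega_n=(\bar x_n,\bar u_n)$ such that $d(\bar\omega_n)$ converges and $\sup_nI_n(\bar\omega_n)<\infty$;*

($\mathbf A_2$) *there is a $C>0$ such that for all $n$ and $d$*

$$V_n(d)\ge\begin{cases}-C(1+\|d\|)&\text{in the strong case,}\\ C^{-1}\|u\|_q^q-C(1+|a|+|b|)&\text{in the weak case.}\end{cases}$$

**Remark 1** Suppose that $V_n$ Γ-converge to a function which is finite at some $\bar d$. A recovery sequence $\bar d_n\to\bar d$ gives $(\mathbf A_1)$ for large $n$. In the strong case $(\mathbf A_2)$ also holds for large $n$. Indeed, the liminf inequality bounds $V_n$ from below on a fixed ball around $\bar d$, and convexity along rays from $\bar d_n$ gives the rest.

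A *time change* is a non-decreasing Lipschitz map $\tau$ of $[0,1]$ onto itself. A pair $(L,\tau)$ is *admissible* if $L$ is a convex Lagrangian with $N$ states which does not depend on $u$ for almost all $s$ with $\dot\tau(s)=0$. For such a pair we set

$$V^{L,\tau}(d)=\inf\Big\{\int_0^1L\big(s,x(s),\dot x(s),u(\tau(s))\big)\,ds:\ d(x,u)=d\Big\}. \tag{3}$$

The integral does not depend on the Borel representative of $u$. An interval on which $\tau$ is constant describes a transition layer.

**Theorem 1** *(a) Let $V_n$ Γ-converge to a proper function $V$. In the weak case assume also $(\mathbf A_2)$. Then $V=\operatorname{cl}V^{L,\tau}$ for some admissible pair $(L,\tau)$.*

*(b) Conversely, for every admissible pair, $\operatorname{cl}V^{L,\tau}$ is the Γ-limit in the norm topology of the value functions of a sequence of convex Lagrangians with $N$ states.*

If $m=0$, the time change does not appear in (3). Thus a proper Γ-limit of value functions $V_n(a,b)$ of convex Lagrange problems in $\mathbb R^N$ is, up to closure, the value function of another such problem in $\mathbb R^N$.

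To describe the behavior of solutions we have to allow jumps. An *arc* $y$ is given by a vector $y(0)$ and a finite vector measure $Dy$ on $[0,1]$. We put
$$y(t)=y(t-)=y(0)+Dy([0,t)),\qquad y(t+)=y(0)+Dy([0,t]),$$
and $d(y,u)=(y(0),y(1+),u)$. Functions $y_n$ on $[0,1]$ *converge to the arc* $y$ if $y_n\to y$ in $L^1$, $y_n(0)\to y(0)$ and $y_n(1)\to y(1+)$.

The limit problem is built from the following objects:

- a finite positive measure $\mu$ on $[0,1]$, with respect to which Lebesgue measure has a density $\rho$;
- a Borel function $\varphi(t,y,v,u)$, convex and lower semi-continuous in $(y,v,u)$, and independent of $u$ where $\rho(t)=0$;
- a Borel function $h(t,v)\ge0$, sublinear and lower semi-continuous in $v$.

Both functions may take the value $+\infty$. Writing $Dy=y'\mu+D^sy$, with $D^sy$ singular with respect to $\mu$, we set

$$J(y,u)=\int_{[0,1]}\varphi(t,y,y',u)\,d\mu+\int_{[0,1]}h\Big(t,\frac{dD^sy}{d|D^sy|}\Big)\,d|D^sy|. \tag{4}$$

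Given $N\times N$ matrices $A_n(t)$, define

$$(T_nx)(t)=\begin{cases}A_n(t)\big(x(t)-\bar x_n(t)\big),&0<t<1,\\ \beta x(t),&t=0,1.\end{cases} \tag{5}$$

**Theorem 2** *Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. There are matrices $A_n(t)$, a functional $J$ of the form (4) and a constant $C'$ such that the following holds along a subsequence, for processes of finite cost:*

*(a) $\|T_nx\|_{BV}\le C'\big(1+|I_n(x,u)|+\|d(x,u)\|\big)$;*

*(b) if $T_nx_n\to y$ and $u_n\to u$, then $\liminf I_n(x_n,u_n)\ge J(y,u)$;*

*(c) if $J(y,u)<\infty$, there are processes with $T_nx_n\to y$, $u_n\to u$ and $I_n(x_n,u_n)\to J(y,u)$;*

*(d) $V_n$ Γ-converge to $V(d)=\min\{J(y,u):\ d(y,u)=d\}$. If $d(x_n,u_n)\to d$ and $I_n(x_n,u_n)\to V(d)<\infty$, then every subsequence of $(T_nx_n)$ has a further subsequence converging to a solution of this problem.*

**Remark 2** No invertibility or regularity of $A_n(t)$ is asserted. The frames magnify small components of the state which carry memory, as in Example 1, and they may suppress components on which the cost has no hold. They do not alter the data, so $V$ is a function of the original variables. The functional $J$ is not unique.

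Consider finally the classical situation. Let $f_n(t,x,v)$ be convex Lagrangians with $N$ states and no parameter. Set $F_n(x)=\int_0^1f_n(t,x,\dot x)\,dt$ on $W^{1,1}$, and $F_n=\infty$ elsewhere in $L^q([0,1];\mathbb R^N)$.

For a proper function $F$ on this space fix $\bar u\in\operatorname{dom}F$. Let $X(t)$ be the span of the vectors $u^j(t)-\bar u(t)$, where $(u^j)$ is dense in $\operatorname{dom}F$. Up to a null set, $X(t)$ does not depend on these choices.

**Theorem 3** *Let $F_n$ Γ-converge in the norm of $L^q$ to a proper function $F$. Then $F(u)=\min_yJ(y,u)$ for a functional $J$ of the form (4). There are measurable matrices $A(t)$ and subspaces $E(t)\subset\mathbb R^N$ with*
$$\dim E(t)+\dim X(t)\le N\quad\text{a.e.,}$$
*such that $J(y,u)<\infty$ implies $y(0)=y(1+)=0$ and*
$$y(t)\in A(t)\big(u(t)-\bar u(t)\big)+E(t)\quad\text{a.e.}$$

*In particular, if $X(t)=\mathbb R^N$ a.e., then $F$ is local. Namely, $F(u)=J(y,u)$, where $y$ is the arc equal to $A(u-\bar u)$ a.e. with $y(0)=y(1+)=0$, and $F(u)=\infty$ if there is no such arc.*

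The last hypothesis holds, for instance, if $(F_n)$ is bounded from above at $N+1$ affinely independent constants.

**Remark 3** The number of states is a real restriction on the limit. Let $m=1$, $\beta=0$, and let $V$ be the indicator function of the polynomials of degree at most $N$. It is the value function of a problem with $N+1$ states, but it is not a Γ-limit in norm of value functions with $N$ states.

Indeed, otherwise $V=\min_yJ(y,\cdot)$ by Theorem 2. Take pairs $(y^i,u^i)$ of finite cost with $N+2$ affinely independent polynomials $u^i$. Two different convex combinations of the points $y^i(1/2)\in\mathbb R^N$ coincide. Joining the corresponding pairs at $t=1/2$ gives a pair of finite cost whose $u$ is not a polynomial.

Without convexity there is no such restriction. Let $V\ge0$ be any proper lower semi-continuous function on $L^q$, and let $(u^j,V(u^j))$ be dense in its graph. Put $L=V(u^j)$ if $(x,v,u)=(j,0,u^j(t))$, and $L=\infty$ otherwise. This problem has one state, and the closure of its value function is $V$.

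## 3 Preliminaries

1. **Multipliers.** In the strong case set $|d|_*=\|d\|$. In the weak case set
$$|d|_*=|a|+|b|+\sum_{i\ge1}2^{-i}\Big|\int_0^1\psi_i\cdot u\,dt\Big|,$$
where $(\psi_i)$ is dense in the unit ball of $L^{q'}$. In both cases $(\mathbf A_2)$ gives $V_n(d)\ge-C(1+|d|_*)$. It also shows that, when $V_n(d_n)$ is bounded from above, $d_n\to d$ is equivalent to $|d_n-d|_*\to0$.

For $K\ge0$ let $\mathcal X_K=\mathcal X\times L^1(0,1)^K$, with the norm $|d|_*+\sum_j\|z_j\|_1$, again denoted by $|\cdot|_*$. A continuous linear functional on this separable space has the form

$$\pi(d,z)=p^0\cdot a+p^1\cdot b+W(1;u,z),\qquad W(t;u,z)=\int_0^t\Big(w\cdot u+\sum_{j\le K}w^jz_j\Big)ds, \tag{6}$$

with $p^0,p^1\in\beta\mathbb R^N$, $w\in L^{q'}$ and $w^j\in L^\infty$.

**Proposition 1** *(a) Every bounded sequence $(\pi_n)$ has a subsequence converging to some $\pi$ in the following sense: $p^i_n\to p^i$, and $W_n(t;u_n,z_n)\to W(t;u,z)$ uniformly in $t$ whenever $u_n\to u$ and $z_n\to z$ in $(L^1)^K$.*

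*(b) Let $G$ be a real convex function on a convex set, and let $\Lambda$ be an affine map of this set into $\mathcal X_K$. If $\lambda>0$ and $\gamma=\inf(G+\lambda|\Lambda|_*)$ is finite, then $G+\pi\circ\Lambda\ge\gamma$ for some $\pi$ of norm at most $\lambda$.*

PROOF. (a) Choose weak\* convergent subsequences of the coefficients. In the weak case the Hahn–Banach theorem gives $w_n=\sum_i2^{-i}c_{in}\psi_i$ with bounded $c_{in}$, so we may assume that $w_n$ converges in norm. In every product in (6) one factor now converges strongly. Hence the functions $W_n(\cdot;u_n,z_n)$ converge pointwise and are equicontinuous.

(b) The function $e\mapsto\inf(G+\lambda|\Lambda-e|_*)$ is convex and $\lambda$-Lipschitz. Let $-\pi$ be a subgradient at $0$, and write the subgradient inequality at $e=\Lambda\omega$. ∎

2. **Affine calibrations.** Let $\mathcal D$ be a nonempty convex set of processes. Assume that it is *closed under joining*: if $\omega,\tilde\omega\in\mathcal D$ have the same state at time $t$, then the process equal to $\omega$ before $t$ and to $\tilde\omega$ after $t$ belongs to $\mathcal D$.

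An *additive cost* is a real function $c(\omega;s,t)$, $s\le t$, which is additive over adjacent intervals, is convex in $\omega\in\mathcal D$, and depends only on the restriction of $\omega$ to $[s,t]$.

The functions $\phi_t$ below play the role of Rockafellar's dual arcs [18], or of affine storage functions in the sense of Willems [19]. We ask for no regularity in $t$, and for this reason no constraint qualification is needed.

**Proposition 2** *Let $c$ be an additive cost. Let $\phi_0,\phi_1$ be affine functions on $\mathbb R^N$ with $\phi_1(x(1))-\phi_0(x(0))\le c(\omega;0,1)$ on $\mathcal D$. Then there are affine functions $\phi_t$, $0<t<1$, such that*

$$\phi_t(x(t))-\phi_s(x(s))\le c(\omega;s,t)\qquad(\omega\in\mathcal D,\ 0\le s\le t\le1). \tag{7}$$

PROOF. By Zorn's lemma there is a maximal family $(\phi_t)_{t\in S}$ which extends $\phi_0,\phi_1$ and satisfies (7) for $s,t\in S$. Suppose that $r\in(0,1)\setminus S$, and set

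$$c^-(\omega)=\inf_{s\in S,\,s<r}\big[\phi_s(x(s))+c(\omega;s,r)\big],\qquad c^+(\omega)=\sup_{t\in S,\,t>r}\big[\phi_t(x(t))-c(\omega;r,t)\big].$$

By (7) the brackets are monotone in $s$ and in $t$. Therefore $c^-$ is convex and $c^+$ is concave. If $\omega$ and $\tilde\omega$ have the same state at $r$, then (7) for the joined process gives $c^+(\tilde\omega)\le c^-(\omega)$.

It follows that
$$\xi\mapsto\inf\{c^-(\omega):x(r)=\xi\}\qquad\text{and}\qquad\xi\mapsto\sup\{c^+(\omega):x(r)=\xi\}$$
are finite on the same convex set $\{x(r):\omega\in\mathcal D\}$. The first is convex and majorizes the second, which is concave. By Fenchel's theorem ([17], Theorem 31.1) an affine function $\phi_r$ lies between them. This contradicts maximality. ∎

3. **Moving subspaces.** The next proposition is a version of parallel transport ([16], Chapter II, §4) which requires no regularity. Its elementary step is the direct rotation of [10].

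**Proposition 3** *Let $Z_t$, $t\in[0,1]$, be subspaces of dimension at most $N$ of an infinite-dimensional Hilbert space. There are linear isometries $R_t:Z_t\to\mathbb R^N$ such that, for every function with $\zeta(t)\in Z_t$ and all $s<t$,*
$$|R_t\zeta(t)-R_s\zeta(s)|\le\sqrt2\,\operatorname{Var}_{[s,t]}\zeta .$$

PROOF. We may enlarge the subspaces to dimension $N$. By the singular value decomposition, any two of them have orthonormal bases with $\langle e_i,e_j'\rangle=c_i\delta_{ij}$, $0\le c_i\le1$. Then
$$\Big|\sum a_ie_i-\sum b_ie_i'\Big|^2=\sum(a_i^2+b_i^2-2c_ia_ib_i)\ge\frac12\sum(a_i-b_i)^2 .$$
Given a finite set of times, identify consecutive subspaces by $e_i\mapsto e_i'$, and identify the first one with $\mathbb R^N$. This gives the required inequalities for $s,t$ in the finite set. Each inequality defines a closed subset of the compact product of the sets of isometries $Z_t\to\mathbb R^N$. These closed sets have the finite intersection property, so they have a common point. ∎

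4. **Functions of bounded variation.** By Helly's theorem, a sequence bounded in $\|\cdot\|_{BV}$ has a subsequence which converges at every point, and hence converges to an arc. We denote by $\tilde Df$ the non-atomic part of $Df$. We shall use the product rule $\tilde D(fg)=f\tilde Dg+g\tilde Df$, and the fact that $|\tilde Df|$ vanishes on the set $\{f=0\}$; see [2], §§3.9–3.10.

## 4 Constructions of $A_n$, $\mu$, $\varphi$ and $h$.

Assume $(\mathbf A_1)$ and $(\mathbf A_2)$, and let $\mathcal D_n=\{I_n<\infty\}$. The integrand is summable along every process of $\mathcal D_n$. This set is convex and closed under joining. Subsequences will not be relabelled.

1. **Normalization of the cost.** By $(\mathbf A_2)$ and Proposition 1(b) there is a bounded sequence of functionals $\pi_n$ on $\mathcal X_0$ with $I_n(\omega)+\pi_n(d(\omega))\ge-C$. Apply Proposition 2 to the cost $\int_s^t(L_n+w_n\cdot u)$, with $\phi_0(\xi)=p_n^0\cdot\xi$ and $\phi_1(\xi)=-C-p_n^1\cdot\xi$. Set
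$$g_n(\omega,t)=\int_0^t(L_n+w_n\cdot u)\,ds-\phi_t(x(t))+\phi_0(x(0)).$$
This function is non-decreasing in $t$ and vanishes at $0$, and its increments form an additive cost. With $G_n(\omega)=g_n(\omega,1)\ge0$ and $\ell_n=-C-\pi_n$ we have

$$I_n(\omega)=G_n(\omega)+\ell_n(d(\omega)). \tag{8}$$

By Proposition 1(a) we may assume that $\ell_n(d_n)\to\ell(d)$ whenever $d_n\to d$, where
$$\ell(d)=-C-p^0\cdot a-p^1\cdot b-\int_0^1w\cdot u\,dt.$$
Put $\mathcal E_n(\omega)=1+G_n(\omega)+\|d(\omega)\|$. The sequence $\mathcal E_n(\bar\omega_n)$ is bounded.

2. **Dual coordinates.** Consider all triples $(K,\lambda,e)$, where $K\ge0$ and $\lambda\ge1$ are integers and $e$ belongs to a fixed countable dense subset of $\mathcal X_K$. List them, with repetitions if necessary, as $(K_k,\lambda_k,e_k)$, $k\ge1$, in such a way that $K_k<k$.

We define by induction on $k$ scalar functions $z_{kn}(\omega)$ on $[0,1]$, for $\omega\in\mathcal D_n$. The value at $t$ will be an affine function of $x(t)$, and we shall have

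$$\|z_{kn}(\omega)\|_{BV}\le C_k\,\mathcal E_n(\omega) \tag{9}$$

with $C_k\ge1$ independent of $n$.

Suppose this has been done for the indices less than $k$. Set
$$\Lambda_{kn}\omega=\big(d(\omega),z_{1n}(\omega),\dots,z_{K_kn}(\omega)\big),\qquad\gamma_{kn}=\inf_{\omega\in\mathcal D_n}\big(G_n(\omega)+\lambda_k|\Lambda_{kn}\omega-e_k|_*\big).$$
Testing with $\bar\omega_n$ shows that $\gamma_{kn}\ge0$ is bounded in $n$. Proposition 1(b) gives a functional $\pi_{kn}$ of norm at most $\lambda_k$ with
$$G_n(\omega)+\pi_{kn}(\Lambda_{kn}\omega-e_k)\ge\gamma_{kn}.$$
This is the hypothesis of Proposition 2 for the increments of $g_n+W_{kn}$ and the end functions
$$\alpha^0_{kn}(\xi)=p^0_{kn}\cdot\xi,\qquad\alpha^1_{kn}(\xi)=\gamma_{kn}+\pi_{kn}(e_k)-p^1_{kn}\cdot\xi .$$
Take the resulting calibration and let $z_{kn}(\omega)(t)=\phi_t(x(t))$. Write $z_n=(z_{kn})_k$, and note that $W_{kn}$ involves only coordinates already defined. Then

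$$t\mapsto g_n(\omega,t)+W_{kn}(t;u,z_n(\omega))-z_{kn}(\omega)(t)\quad\text{is non-decreasing.} \tag{10}$$

The end values of $z_{kn}(\omega)$ are $\alpha^0_{kn}(a)$ and $\alpha^1_{kn}(b)$, where $d(\omega)=(a,b,u)$. These values, and the variations of the first two terms in (10), are bounded by a constant times $\mathcal E_n(\omega)$. The same is then true of the total increment of the monotone function (10), and (9) follows.

By Proposition 1(a) and a diagonal choice, we may assume that $\gamma_{kn}\to\gamma_k$ and $\pi_{kn}\to\pi_k$ for every $k$. Then also $\alpha^i_{kn}\to\alpha^i_k$. The coefficients of $\pi_k$ in (6) are denoted by $w_k$ and $w_k^j$.

Let $H$ be the Hilbert space of sequences with $|z|^2=\sum_k(2^{-k}z_k/C_k)^2<\infty$. By (9),

$$\|z_n(\omega)\|_{BV}\le\mathcal E_n(\omega)\quad\text{as an $H$-valued function.} \tag{11}$$

When $\mathcal E_n(\omega_n)$ is bounded, the values of $z_n(\omega_n)$ lie in a fixed compact convex subset of $H$. We write $z_n(\omega_n)\to z$ if every component converges to a scalar arc $z_k$. For bounded $\mathcal E_n(\omega_n)$ this implies convergence in $L^1([0,1];H)$, and $z$ has bounded variation in $H$.

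3. **The limit in the dual coordinates.** For a sequence $z=(z_k)$ of scalar arcs and $d=(a,b,u)\in\mathcal X$, consider the measures

$$\nu_k=Dz_k-\Big(w_k\cdot u+\sum_{j\le K_k}w_k^jz_j\Big)dt. \tag{12}$$

Suppose that $z_k(0)=\alpha_k^0(a)$ and $z_k(1+)=\alpha_k^1(b)$ for all $k$. Then we let $\Psi(z,d)\in[0,\infty]$ be the total mass of the least upper bound of the measures $0,\nu_1,\nu_2,\dots$. If the end conditions fail, we put $\Psi(z,d)=\infty$.

**Proposition 4** *(a) Let $d(\omega_n)\to d$ and let $G_n(\omega_n)$ be bounded. Then $z_n(\omega_n)$ has a convergent subsequence. Along any such subsequence, with limit $z$, we have $\Psi(z,d)\le\liminf G_n(\omega_n)$.*

*(b) If $\Psi(z,d)<\infty$, there are $\omega_n\in\mathcal D_n$ with $d(\omega_n)\to d$, $z_n(\omega_n)\to z$ and $G_n(\omega_n)\to\Psi(z,d)$.*

*(c) Suppose that a real number $c$ satisfies $c\ge\gamma_k-\lambda_k|d-e_k|_*$ for all $k$ with $K_k=0$. Then there are $\omega_n\in\mathcal D_n$ with $d(\omega_n)\to d$ and $\limsup G_n(\omega_n)\le c$.*

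*These statements remain valid, with the same $\Psi$, for every subsequence.*

PROOF. (a) Compactness follows from (9) and Helly's theorem. Pass to a further subsequence which realizes the lower limit, and along which $g_n(\omega_n,\cdot)$ and all $z_{kn}(\omega_n)$ converge pointwise. Let $g$ be the arc to which $g_n(\omega_n,\cdot)$ converges. The end conditions pass to the limit. By (10) and Proposition 1(a), $\nu_k\le Dg$ for all $k$. Finally, $Dg\ge0$ has mass $\lim G_n(\omega_n)$.

(b) Write $\Lambda_k=(d,z_1,\dots,z_{K_k})$. The end conditions give

$$\Psi(z,d)\ge\alpha_k^1(b)-\alpha_k^0(a)-W_k(1;u,z)=\gamma_k-\pi_k(\Lambda_k-e_k)\ge\gamma_k-\lambda_k|\Lambda_k-e_k|_*. \tag{13}$$

Given an integer $i\ge1$, choose $k$ with $K_k=\lambda_k=i$ and $|\Lambda_k-e_k|_*<i^{-2}$. Then $\gamma_k\le\Psi(z,d)+1/i$. Hence for all large $n$ there is an $\omega\in\mathcal D_n$ with
$$G_n(\omega)+i\,|\Lambda_{kn}\omega-\Lambda_k|_*\le\Psi(z,d)+3/i .$$
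Recall that $G_n\ge0$, and let $i=i(n)$ tend to infinity slowly enough. We obtain $\omega_n$ such that $\limsup G_n(\omega_n)\le\Psi(z,d)$, $|d(\omega_n)-d|_*\to0$, and $z_{kn}(\omega_n)\to z_k$ in $L^1$ for every $k$. By (8), $I_n(\omega_n)$ is bounded, so $d(\omega_n)\to d$. The end values of $z_{kn}(\omega_n)$ converge because the data do. Part (a) supplies the lower bound for $G_n(\omega_n)$.

(c) Repeat the argument with $K_k=0$ and $\lambda_k=i$, using the hypothesis in place of (13). ∎

4. **Construction of $A_n$.** For $\omega\in\mathcal D_n$ we can write

$$z_n(\omega)(t)-z_n(\bar\omega_n)(t)=B_n(t)\big(x(t)-\bar x_n(t)\big). \tag{14}$$

Here $B_n(t)$ is a linear map into $H$, defined on the span of all the vectors $x(t)-\bar x_n(t)$. Apply Proposition 3 to the ranges of $B_n(t)$, and let $A_n(t)$ be any linear extension of $R_{n,t}B_n(t)$ to $\mathbb R^N$. By (11),

$$\|T_nx\|_{BV}\le\text{const}\cdot\mathcal E_n(\omega). \tag{15}$$

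We may assume that $z_n(\bar\omega_n)\to\bar z$. Let $\mathcal Z$ be the set of all $z-\bar z$ such that $\Psi(z,d)<\infty$ for some $d$. By a *side* $\theta$ we mean a symbol $t+$ with $0\le t<1$, or $t-$ with $0<t\le1$. Let $Z_\theta$ be the span of the one-sided limits $\zeta(\theta)$, $\zeta\in\mathcal Z$.

By Proposition 4(b) and (14), the Gram determinant of any $N+1$ elements of $\mathcal Z$ vanishes almost everywhere, and hence at every side. Thus $\dim Z_\theta\le N$.

*There is a sequence $\zeta^j\in\mathcal Z$ which spans $Z_\theta$ at every side.* Indeed, fix $i\le N$. If $\dim Z_{t+}\ge i$, then some $i$ elements of $\mathcal Z$ are independent at $s+$ for all $s$ in an interval $[t,t+\varepsilon)$. Any union of such half-open intervals is the union of countably many of them. Left sides are treated in the same way.

Take the processes $\omega_n^j$ given by Proposition 4(b) for $\bar z+\zeta^j$. By (15) and a last diagonal choice, $T_nx_n^j$ converges to an arc $y^j$ for every $j$. Since the $R_{n,t}$ are isometries,

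$$y^i(\theta)\cdot y^j(\theta)=\langle\zeta^i(\theta),\zeta^j(\theta)\rangle\quad\text{for all }i,j\text{ and all sides }\theta. \tag{16}$$

5. **Return to $N$ dimensions.** The following definitions apply to any two sequences of functions of bounded variation which satisfy (16). The Hilbert space may be arbitrary, with any sequence of continuous linear functionals $\zeta\mapsto\zeta_k$ as coordinates.

Let $Y_\theta\subset\mathbb R^N$ be the span of the vectors $y^j(\theta)$, and let $U_\theta$ be the linear isometry on $Y_\theta$ with $U_\theta y^j(\theta)=\zeta^j(\theta)$. Define $P_k(\theta)\in Y_\theta$ by
$$P_k(\theta)\cdot\eta=(U_\theta\eta)_k\qquad(\eta\in Y_\theta).$$
Each $P_k$ is bounded. The function
$$r(t)=\min\{\dim Y_{t-},\dim Y_{t+}\}$$
is lower semi-continuous on $(0,1)$. A finite positive measure $\mu$ is called *adapted* if, on $(0,1)$,

(i) all $Dy^j$ and $D\zeta_k^j$ are absolutely continuous with respect to $\mu$;

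(ii) $\mu\{s\in\Delta:\ r(s)=r(t)\}>0$ for every $t$ and every neighborhood $\Delta$ of $t$.

**Lemma 1** *Let $\mu$ be adapted. The maps $t\mapsto Y_{t\pm}$ and $t\mapsto P_k(t\pm)$ are Borel, and there are Borel functions $Q_k:(0,1)\to\mathbb R^N$ such that the following holds for every arc $y$.*

*(a) The inclusions $y(t\pm)\in Y_{t\pm}$ hold for all $t\in(0,1)$ if and only if they hold $\mu$-a.e. on $(0,1)$ and the density $dD^sy/d|D^sy|$ belongs to $Y_{t+}$ for $|D^sy|$-almost all $t\in(0,1)$.*

*(b) Let $y(\theta)\in Y_\theta$ at all sides, and fix $k$. Then $f(t)=P_k(t-)\cdot y(t-)$ has the one-sided limits $f(\theta)=P_k(\theta)\cdot y(\theta)$. It has bounded variation if and only if the positive part of*

$$\delta=\big(P_k(t+)\cdot y'+Q_k\cdot y\big)\mu+P_k(t+)\cdot D^sy \tag{17}$$

*is finite on $(0,1)$. In this case $Df=\delta$ on $(0,1)$.*

Here $\delta$ is understood as a density times $\mu+|D^sy|$, and it is not assumed to be finite. The lemma is proved in Section 6.

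6. **Construction of $\mu$, $\varphi$ and $h$.** On $(0,1)$ let $\mu$ be a finite measure obtained by summing, with positive weights, the following measures: Lebesgue measure, all $|Dy^j|$, $|D\zeta_k^j|$ and $|D\bar z_k|$, and the unit masses at a countable dense subset of each level set of $r$. Put $\mu\{0\}=\mu\{1\}=1$. Then $\mu$ is adapted.

Choose finite Borel representatives of all coefficients. For $0<t<1$ set

$$l_k(t,\eta,v,u)=\bar z_k'(t)+P_k(t+)\cdot v+Q_k(t)\cdot\eta-\rho(t)\Big(w_k(t)\cdot u+\sum_{j\le K_k}w_k^j(t)\big(\bar z_j(t)+P_j(t-)\cdot\eta\big)\Big).$$

At the ends set
$$l_k(0,\eta,v,u)=\bar z_k(0+)+P_k(0+)\cdot(\eta+v)-\alpha_k^0(\eta),$$
$$l_k(1,\eta,v,u)=\alpha_k^1(\eta+v)-\bar z_k(1-)-P_k(1-)\cdot\eta .$$
With the convention $Y_{0-}=Y_{1+}=\beta\mathbb R^N$, define

$$\varphi_0(t,\eta,v,u)=\begin{cases}\sup_k\,l_k(t,\eta,v,u)^+,&\text{if }\eta\in Y_{t-}\text{ and }\eta+\mu\{t\}v\in Y_{t+},\\ \infty,&\text{otherwise.}\end{cases}$$

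For $0<t<1$ let $h(t,v)=\sup_k(P_k(t+)\cdot v)^+$ if $v\in Y_{t+}$, and $h(t,v)=\infty$ otherwise. Put $h=0$ at $t=0,1$.

Let $J_0$ be the functional (4) with the integrands $\varphi_0$ and $h$, and set
$$J(y,u)=J_0(y,u)+\ell(d(y,u)).$$
This functional also has the form (4). It suffices to add to $\varphi_0$ the term $-\rho\,w\cdot u$ on $(0,1)$, the term $-C-p^0\cdot\eta$ at $0$, and the term $-p^1\cdot(\eta+v)$ at $1$.

Suppose that $y(\theta)\in Y_\theta$ at all sides and also at $0-$ and $1+$. Define $z=\Phi y$ by
$$z(\theta)=\bar z(\theta)+U_\theta y(\theta),\qquad z_k(0)=\alpha_k^0(y(0)),\qquad z_k(1+)=\alpha_k^1(y(1+)).$$
We call $y$ *compatible* if, in addition, every component of $\Phi y$ has bounded variation.

**Proposition 5** *$J_0(y,u)=\Psi(\Phi y,d(y,u))$ if $y$ is compatible, and $J_0(y,u)=\infty$ otherwise.*

PROOF. Let $J_0(y,u)<\infty$. We have $y(t+)=y(t)+\mu\{t\}y'(t)$ for $\mu$-almost all $t$. The required inclusions therefore hold inside $(0,1)$ by Lemma 1(a), and at the ends because these are atoms of $\mu$. Along $(y,u)$, the terms of $l_k$ other than $P_k(t+)\cdot y'+Q_k\cdot y$ are $\mu$-summable. Hence the positive part of (17) is finite, and $y$ is compatible by Lemma 1(b).

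For a compatible $y$, Lemma 1(b) shows that the measures (12) corresponding to $\Phi y$ are
$$\nu_k=l_k(t,y,y',u)\,\mu+P_k(t+)\cdot D^sy .$$
The least upper bound of $0,\nu_1,\nu_2,\dots$ is obtained by taking the supremum of the densities. Its mass is $J_0(y,u)$. ∎

## 5 Proofs of the theorems.

1. **Proof of Theorem 2.** Part (a) follows from (15) and (8).

For (b) and (c) we need one observation. *If $\mathcal E_n(\omega_n)$ is bounded, $u_n\to u$, $T_nx_n\to y$ and $z_n(\omega_n)\to z$ along a subsequence, then $y$ is compatible and $z=\Phi y$.*

Indeed, $d(\omega_n)\to d(y,u)$. By Proposition 4(a), $z$ satisfies the end conditions and $\zeta=z-\bar z$ belongs to $\mathcal Z$. The $R_{n,t}$ are isometries, so for every finite set of coefficients we obtain in the limit
$$\Big|y-\sum c_jy^j\Big|=\Big|\zeta-\sum c_j\zeta^j\Big|$$
almost everywhere, and hence at every side. At a given side $\theta$ we can choose the $c_j$ so that the right-hand side vanishes. Thus $y(\theta)\in Y_\theta$ and $U_\theta y(\theta)=\zeta(\theta)$.

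To prove (b), we may assume that the lower limit is not $+\infty$. Pass to a subsequence which realizes it and along which $z_n(\omega_n)$ converges. The observation, Propositions 4(a) and 5, and (8) give the inequality.

To prove (c), note that $y$ is compatible by Proposition 5. Apply Proposition 4(b) to $z=\Phi y$ and $d=d(y,u)$. Then $I_n(\omega_n)\to J(y,u)$. By (15), every subsequence of $(T_nx_n)$ has a further subsequence converging to an arc $\tilde y$. This arc has the same end data as $y$, and $\Phi\tilde y=\Phi y$ by the observation. Since the $U_\theta$ are injective, $\tilde y=y$. Hence $T_nx_n\to y$.

For (d), define $V$ at first as an infimum. It satisfies $V\ge\ell$. Let $d_n\to d$ and $\liminf V_n(d_n)<\infty$. Applying (a), Helly's theorem and (b) to almost optimal processes, we find a pair $(y,u)$ with data $d$ and $J(y,u)\le\liminf V_n(d_n)$. Conversely, if $V(d)<\infty$, then (c) and a diagonal choice in the norm $|\cdot|_*$ give $d_n\to d$ with $\limsup V_n(d_n)\le V(d)$. These two facts prove both the Γ-convergence and the attainment of the infimum. The assertion on solutions follows from (a) and (b). ∎

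2. **Proof of Part (a) of Theorem 1.** By Remark 1 we may assume $(\mathbf A_1)$ and $(\mathbf A_2)$, and use items 1–3 of Section 4. We append to $z_n(\omega)$ the $\mathbb R^N$-valued function equal to $\beta x(t)$ for $t=0,1$ and to zero elsewhere, and we replace $H$ by $\mathbb R^N\oplus H$. Formula (14), the compactness of the set of values and, up to a constant, (11) remain valid. The index $k$ will run only over the original coordinates with $K_k=0$.

Choose $d^j=(a^j,b^j,u^j)\in\operatorname{dom}V$, $j\ge0$, such that the points $(d^j,V(d^j))$ are dense in the graph of $V$ for the norm topology. Choose $\omega_n^j\in\mathcal D_n$ with $d(\omega_n^j)\to d^j$ and $I_n(\omega_n^j)\to V(d^j)$. Write $z_n^j=z_n(\omega_n^j)$ and $g_n^j=g_n(\omega_n^j,\cdot)$.

*The new time.* We use a graph completion in the sense of [4]. Take $\varepsilon_j>0$ so small that the curves
$$\Theta_n(t)=\Big(t,\big(\varepsilon_jz_n^j(t),\varepsilon_jg_n^j(t)\big)_{j\ge0}\Big)$$
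lie in the Hilbert sum of the corresponding spaces and have variation at most $2$ for all $n$. Let
$$\sigma_n(t)=\operatorname{Var}_{[0,t]}\Theta_n\big/\operatorname{Var}_{[0,1]}\Theta_n .$$
The map $\sigma_n(t)\mapsto\Theta_n(t)$ is 2-Lipschitz. Extend it by continuity to the closure of its domain, and affinely to the remaining intervals of $[0,1]$. Denote its components, with the weights removed, by $\tau_n$, $\hat z_n^j$ and $\hat g_n^j$. If $t=\tau_n(s)$, the value of the extension at $s$ is a convex combination of $\Theta_n(t)$ and one of $\Theta_n(t\pm)$.

Set $\xi_n^j=(x_n^j-x_n^0)\circ\tau_n$ and $\zeta_n^j=\hat z_n^j-\hat z_n^0$. We claim that

$$\dim\operatorname{span}\big\{(\xi_n^j(s),\zeta_n^j(s)):\ j\ge1\big\}\le N\quad\text{for all }s. \tag{18}$$

For $s=\sigma_n(t)$ this holds because $\zeta_n^j(s)=B_n(t)\xi_n^j(s)$. By continuity it holds for $s=\sigma_n(t\pm)$. The states are continuous in $t$, so the vectors $\xi_n^j$ are the same at these three points. At an intermediate point the family is therefore the image of the family at $\sigma_n(t\pm)$ under a linear map
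$$(\xi,\zeta)\mapsto\big(\xi,(1-\vartheta)B_n(t)\xi+\vartheta\zeta\big).$$
This proves (18).

By the Arzelà–Ascoli theorem we may assume that $\tau_n$, $\hat z_n^j$ and $\hat g_n^j$ converge uniformly to Lipschitz functions $\tau$, $z^j$ and $g^j$. Then $\tau$ is a time change. The functions $\zeta^j=z^j-z^0$ span at each $s$ a space of dimension $r(s)\le N$. Property (10) survives the interpolation and the passage to the limit, so

$$s\mapsto g^j(s)+\int_0^{\tau(s)}w_k\cdot u^j\,dt-z_k^j(s)\quad\text{is non-decreasing.} \tag{19}$$

Moreover, $g^j$ is non-decreasing, $g^j(0)=0$ and $g^j(1)=V(d^j)-\ell(d^j)$.

Choose a countable set which contains $0$ and $1$ and is dense in each level set of $r$. Let $\chi$ be a time change under which every point of this set has a non-degenerate interval as its preimage. We compose all functions of $s$ with $\chi$, including those which depend on $n$, and keep the notation. The properties above are preserved. In addition, all these functions are now constant near $0$ and near $1$, and Lebesgue measure satisfies condition (ii) of Section 4.

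Proposition 3 gives Lipschitz functions $y^j(s)=R_s\zeta^j(s)$ satisfying (16). Lebesgue measure is adapted to these sequences. We use the notation of Lemma 1 for them, omitting the signs of the sides.

*The end points.* We have $z^j(0)=(a^j,\alpha^0(a^j))$, where $\alpha^0$ is the affine map formed by all the limit end functions at $0$. Thus $\zeta^j(0)$ is the image of $a^j-a^0$ under an injective linear map, defined on the span of these differences. The same holds at $s=1$. Hence there are invertible matrices $M_0,M_1$ with

$$y^j(0)=M_0(a^j-a^0),\qquad y^j(1)=M_1(b^j-b^0)\qquad\text{for all }j. \tag{20}$$

We show that $\det M_0$ and $\det M_1$ may be assumed to have the same sign. Suppose first that $r(s_0)<N$ for some $s_0$. If the signs differ, take the reflection in a hyperplane containing $Y_{s_0}$, and apply it to $M_1$ and to all $y^j(s)$ with $s\ge s_0$. This preserves (16), (20) and the Lipschitz property.

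Suppose now that $r\equiv N$. By compactness, finitely many $y^j(s)$, $1\le j\le j_0$, span $\mathbb R^N$ for every $s$. Let $\mathsf Y(s)$, $\Xi_n(s)$ and $\mathsf Z_n(s)$ be the operators on $\mathbb R^{j_0}$ with columns $y^j(s)$, $\xi_n^j(s)$ and $\zeta_n^j(s)$. The matrices $\mathsf Z_n^*\mathsf Z_n$ have rank at most $N$ and converge uniformly to $\mathsf Y^*\mathsf Y$. So for large $n$ the rank of $\mathsf Z_n(s)$ is $N$ for all $s$, and $\ker\mathsf Z_n(s)$ converges uniformly to $\ker\mathsf Y(s)$.

For every $s$, the operator $B_n(\tau_n(s))\Xi_n(s)$ is a value of $\mathsf Z_n$. Hence $\Xi_n(s)$ also has rank $N$, and (18) gives $\ker\Xi_n(s)=\ker\mathsf Z_n(s)$. For large $n$ this kernel meets $(\ker\mathsf Y(s))^\perp$ only at zero. The continuous function $\det(\Xi_n(s)\mathsf Y(s)^*)$ therefore has no zeros. By (20), its value at $i\in\{0,1\}$ tends to $\det(\mathsf Y(i)\mathsf Y(i)^*)/\det M_i$. So the two signs agree.

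Join $M_0$ to $M_1$ by a smooth path $M(s)$ of invertible matrices, and put $x^*(s)=(1-s)a^0+sb^0$.

*The Lagrangian.* For $\eta\in Y_s$ set
$$L_0(s,\eta,v,u)=\sup_k\Big(\dot z_k^0(s)+P_k(s)\cdot v+Q_k(s)\cdot\eta-\dot\tau(s)\,w_k(\tau(s))\cdot u\Big)^+,$$
and set $L_0=\infty$ for $\eta\notin Y_s$. Derivatives are taken to be zero where they do not exist. Let $L$ be obtained from $L_0$ by substituting $y=M(s)(x-x^*(s))$ and adding
$$-C+\frac d{ds}\Big[\big((1-s)p^0-sp^1\big)\cdot x\Big]-\dot\tau(s)\,w(\tau(s))\cdot u .$$
The pair $(L,\tau)$ is admissible, and
$$\int_0^1L(s,x,\dot x,u\circ\tau)\,ds=\int_0^1L_0(s,y,\dot y,u\circ\tau)\,ds+\ell(d(x,u)).$$

By Lemma 1(b) and (19), $L_0(s,y^j,\dot y^j,u^j\circ\tau)\le\dot g^j$ almost everywhere. By (20), the process $(x^*+M^{-1}y^j,u^j)$ has data $d^j$. Therefore

$$V^{L,\tau}(d^j)\le V(d^j). \tag{21}$$

Conversely, let $(x,u)$ have data $d=(a,b,u)$, and suppose that $c=\int_0^1L_0(s,y,\dot y,u\circ\tau)\,ds$ is finite. By Lemma 1(a), $y(s)\in Y_s$ on $(0,1)$. The inclusion extends to the ends because $Y_s$ is constant near them. By Lemma 1(b), the function $z_k=z_k^0+P_k\cdot y$ is absolutely continuous, and
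$$c\ge z_k(1)-z_k(0)-\int_0^1w_k\cdot u\,dt .$$

We have $y(0)=M_0(a-a^0)$; for $\beta=0$ both sides vanish, since then $Y_0=\{0\}$. As $y(0)\in Y_0$, (20) shows that $a-a^0=\sum c_j(a^j-a^0)$ for some finite set of coefficients. Hence
$$z_k(0)=z_k^0(0)+\sum c_j\zeta_k^j(0)=\alpha_k^0(a).$$
Likewise $z_k(1)=\alpha_k^1(b)$. As in (13), we get $c\ge\gamma_k-\lambda_k|d-e_k|_*$. Proposition 4(c) and (8) now give $V(d)\le c+\ell(d)$.

Thus $V\le V^{L,\tau}$. The function $V$ is lower semi-continuous in norm, being the Γ-limit of $V_n$ for $|\cdot|_*$. Together with (21) and the choice of the $d^j$, this gives $V=\operatorname{cl}V^{L,\tau}$. ∎

3. **Proof of Part (b) of Theorem 1.** Let $\Sigma$ be the set where $\dot\tau$ exists and is positive. The map $\tau$ is injective on $\Sigma$, and $\tau(\Sigma)$ has full measure. Define a time change $\tau_n$ by $\dot\tau_n=c_n\dot\tau$ on $\Sigma$ and $\dot\tau_n=1/n$ elsewhere, where $c_n=1-(1-|\Sigma|)/n$. It has an absolutely continuous inverse, and $\tau_n\to\tau$ uniformly. Define convex Lagrangians $L_n$ by
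$$\dot\tau_n(s)\,L_n(\tau_n(s),x,v,u)=L(s,x,\dot\tau_n(s)v,u).$$

A change of variable (see [11], §3.3) gives $V_n(a,b,u)=V^{L,\tau}(a,b,O_nu)$, where $(O_nu)(\tau(s))=u(\tau_n(s))$ for $s\in\Sigma$. We have
$$\|O_nu\|_q^q=c_n^{-1}\int_{\tau_n(\Sigma)}|u|^q\,dt .$$
The operators $O_n$ are therefore uniformly bounded. They converge to the identity on continuous functions, and hence strongly on $L^q$. This gives the liminf inequality.

Inverting the substitution on $\tau_n(\Sigma)$ and extending by zero gives a right inverse $O_n'$ of $O_n$, of norm at most $1$. The functions $u_n=u+O_n'(u-O_nu)$ converge to $u$ and satisfy $O_nu_n=u$. Thus the Γ-upper limit of $V_n$ does not exceed $V^{L,\tau}$. Being lower semi-continuous, it does not exceed $\operatorname{cl}V^{L,\tau}$. ∎

4. **Proof of Theorem 3.** Take $\beta=0$ and $m=N$. Let $L_n(t,x,v,u)=f_n(t,x,v)$ if $u=x$, and $L_n=\infty$ otherwise. Then $V_n=F_n$. By Remark 1, Theorem 2 applies with $\bar x_n\to\bar u$. It gives $F(u)=\min_yJ(y,u)$, and by construction $J(y,u)$ is finite only if $y(0)=y(1+)=0$.

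Let $(y^j,u^j)$ be dense in $\operatorname{dom}J$ for the norm of $L^1\times L^q$, and let $\mathcal G(t)$ be the span of the vectors $(y^j(t),u^j(t)-\bar u(t))$. By Theorem 2(c), each of these functions is an $L^1$-limit of functions
$$\big(A_n(x_n^j-\bar x_n),\ x_n^j-\bar x_n\big).$$
For fixed $n$ and $t$, all their values lie in one subspace of dimension $N$. Hence $\dim\mathcal G(t)\le N$ almost everywhere.

By density, $(y(t),u(t)-\bar u(t))\in\mathcal G(t)$ a.e. for every pair of finite cost. The projection of $\mathcal G(t)$ to the second factor is $X(t)$. Set $E(t)=\{\eta:(\eta,0)\in\mathcal G(t)\}$, so that $\dim E(t)+\dim X(t)=\dim\mathcal G(t)$. For $\xi\in X(t)$ let $A(t)\xi$ be the shortest vector $\eta$ with $(\eta,\xi)\in\mathcal G(t)$, and put $A(t)=0$ on $X(t)^\perp$. These objects are measurable and have the required properties. ∎

## 6 Proof of Lemma 1.

1. Let $S$ be a finite set of indices, possibly empty. At a side $\theta$ where the vectors $y^j(\theta)$, $j\in S$, are independent, let $\Pi_S(\theta)$ be the orthogonal projector onto their span, and let $P_{Sk}=\Pi_SP_k$.

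Since $P_{Sk}\cdot y^j=\zeta_k^j$ for $j\in S$, both $\Pi_S$ and $P_{Sk}$ are rational functions of the $y^j$ and $\zeta_k^j$, with the Gram determinant as denominator. On an interval where this determinant is bounded away from zero, they have bounded variation and their derivatives are absolutely continuous with respect to $\mu$. At each side some $S$ gives a basis of $Y_\theta$, and then $P_{Sk}(\theta)=P_k(\theta)$. This proves the measurability assertions.

If $t$ is not an atom of $\mu$, then by (i) the space $Y$ and the vectors $P_k$ are the same at $t-$ and $t+$. We denote them by $Y_t$ and $P_k(t)$. Divide these points into countably many Borel sets $\Omega_S$, such that $S$ gives a basis of $Y_t$ for $t\in\Omega_S$. Define
$$Q_k=\frac{dDP_{Sk}}{d\mu}\ \text{ on }\Omega_S,\qquad Q_k(t)=\frac{P_k(t+)-P_k(t-)}{\mu\{t\}}\ \text{ at the atoms of }\mu .$$

2. We prove (a). Suppose that the inclusions hold everywhere. A jump of $y$ at a point which is not an atom of $\mu$ then belongs to $Y_t$. On $\Omega_S$ we have $(\mathrm{Id}-\Pi_S)y=0$, and hence
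$$(\mathrm{Id}-\Pi_S)\tilde Dy=(\tilde D\Pi_S)\,y\quad\text{on }\Omega_S .$$
The right-hand side is absolutely continuous with respect to $\mu$. So the non-atomic part of $D^sy$ also has its density in $Y_t$.

Conversely, assume the two almost-everywhere conditions. There is nothing to prove at atoms of $\mu$, so let $t\in\Omega_S$. By (ii) there are points $t_i\to t$, all on the same side of $t$, at which the inclusions hold and $r(t_i)=|S|$. For large $i$, the set $S$ gives a basis of $Y$ at one of the sides of $t_i$. Passing to the limit, we find that one of $y(t-)$, $y(t+)$ belongs to $Y_t$. So does their difference $D^sy(\{t\})$. Hence both belong to $Y_t$.

3. Assume now the hypothesis of (b). Given a side $\theta$, write $y(\theta)=\sum c_jy^j(\theta)$. As sides $\theta'$ approach $\theta$ from the corresponding direction,
$$\Big|U_{\theta'}y(\theta')-\sum c_j\zeta^j(\theta')\Big|=\Big|y(\theta')-\sum c_jy^j(\theta')\Big|\to0 .$$
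Thus $f$ has the stated one-sided limits. It is also bounded. The definition of $Q_k$ gives

$$f(t+)-f(t-)=\delta(\{t\})\qquad(0<t<1). \tag{22}$$

Suppose that $f$ has bounded variation on some open interval. In this interval $f-P_{Sk}\cdot y$ vanishes on $\Omega_S$, and therefore
$$\tilde Df=P_{Sk}\cdot\tilde Dy+y\cdot\tilde DP_{Sk}\quad\text{on }\Omega_S .$$
Together with (22), this shows that $Df=\delta$ on the interval.

4. It remains to prove that $f$ has bounded variation when $\delta^+$ is finite. We show, by downward induction on $i$, that $f$ has bounded variation on a one-sided neighborhood of every side $\theta$ with $\dim Y_\theta\ge i$. For $i=N+1$ there is nothing to prove. The case $i=0$ gives the result, by compactness of $[0,1]$.

Assume the statement for $i+1$, and let $\dim Y_\theta=i$. Choose $S$ giving a basis of $Y_\theta$, and an open one-sided neighborhood $\Delta$ on which its Gram determinant is bounded away from zero. Then $r\ge i$ on $\Delta$, and $\Delta_0=\{t\in\Delta:r(t)=i\}$ is closed in $\Delta$. Set
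$$e=f-P_{Sk}\cdot y,\qquad\kappa=\delta^++|D(P_{Sk}\cdot y)| .$$
The measure $\kappa$ is finite on $\Delta$, and $e$ has three properties.

- On $\Delta\setminus\Delta_0$ it has locally bounded variation and $De\le\kappa$. This follows from the induction hypothesis and step 3.
- At every $t\in\Delta$ we have $e(t+)-e(t-)\le\kappa(\{t\})$, by (22).
- At every $t\in\Delta_0$ one of $e(t-)$, $e(t+)$ is zero, since $S$ gives a basis of $Y$ at one side of $t$.

The last two properties imply that $e(t+)\le\kappa(\{t\})$ and $-e(t-)\le\kappa(\{t\})$ for $t\in\Delta_0$.

Let $s<t$ be points of continuity of $e$ in $\Delta$. If $[s,t]$ does not meet $\Delta_0$, then $e(t)-e(s)\le\kappa([s,t])$. Otherwise let $s'$ and $t'$ be the first and the last point of $\Delta_0$ in $[s,t]$. Then
$$-e(s)\le\kappa([s,s']),\qquad e(t)\le\kappa([t',t]).$$
In both cases $e(t)-e(s)\le2\kappa([s,t])$.

Hence the positive variation of $e$ over its points of continuity is at most $4\kappa(\Delta)$. These points are dense, and $e$ is bounded and left-continuous, so $e$ has bounded variation on $\Delta$. The same is then true of $f$. This completes the induction and the proof of the lemma. ∎
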